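# Squares Add Up: A Segment-Wise View of Diminishing Exploration in Piecewise Stationary Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Piecewise-stationary bandit algorithms are usually judged by their total regret. The analysis of diminishing exploration by Li, Hsieh and Huang has a finer feature: each segment is charged only for its own length and that of its predecessor. This requires large changes, and each segment must last at least about the square root of the previous one. We ask how much segment-wise control is possible without these conditions.

We give an algorithm whose positive regrets $R_i$ on any disjoint intervals satisfy $\sum_i R_i^2=\tilde O(KT)$ with high probability, for arbitrary oblivious rewards. Hence any $m$ segments cost $\tilde O(\sqrt{KmT})$, however many changes occur elsewhere. We also show that the square is the highest power at which a learner can match an oracle that knows the change points, and we determine the optimal rate for every higher power. When changes are large and segments have at least logarithmic length, the optimal regret on the worst segment grows as $\ell^{(\sqrt5-1)/2}$, where $\ell$ is the unknown length of the longest segment. The square-root condition is exactly the threshold at which $\sqrt\ell$ becomes attainable.

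## 1 Introduction

In a multi-armed bandit, a learner pulls one of $K$ arms in each of $T$ rounds and sees only that arm's reward. In the piecewise-stationary version, the reward distributions are constant on $M$ unknown segments of lengths $s_1,\dots,s_M$. An oracle that restarts at every change pays $O(\sqrt{Ks_i})$ on segment $i$. Several algorithms match its total, up to logarithms, without knowing $M$.

A total does not say which segments pay. This matters when segments represent different seasons or groups of users. Two answers are known: (i) *Exact locality is impossible.* No bandit algorithm has regret $\tilde O(\sqrt{K|I|})$ on every interval $I$ (Daniely et al., 2015). (ii) *Approximate locality holds under separation.* Diminishing exploration (Li et al., 2024) lowers the exploration rate with the time since the last alarm. Its analysis charges segment $i$ about $\sqrt{s_i}$ for exploration and $\sqrt{s_{i-1}}$ for detection delay, assuming a minimum change size and $s_i\gtrsim\sqrt{s_{i-1}}$.

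We ask **which part of this locality comes from the diminishing clock, and which part needs the separation.** The answer has three parts.

**Square-Summable Regret Without Assumptions.** The charges in (ii) have squares that sum to $O(T)$. This property is attainable for arbitrary oblivious rewards, and for all families of disjoint intervals at once (Theorem 4.1).

**Strong Adaptivity Outside a Small Set.** As a consequence, the obstruction in (i) can be confined to a fraction $\gamma$ of the rounds, at the cost of a factor $\gamma^{-1/2}$ (Corollary 4.3).

**The Exact Rate Beyond Squares.** Under the condition $s_{i+1}\ge s_i^\theta$, we find the optimal exponent for the $p$-norm of the segment regrets. The oracle is matched if and only if $p\le2$ or $\theta\ge1/2$ (Theorem 5.2).

**Table 1.** Guarantees without knowledge of $M$, up to logarithms. $S$ is the number of periods with a fixed best arm or comparator.

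| Algorithm | Rewards | Guarantee |
|---|---|---|
| Exp3.S (Auer et al., 2002) | arbitrary | $\sqrt{KT}$ on each interval |
| AdSwitch, MASTER | piecewise stationary | total $\sqrt{KMT}$ |
| Li et al. (2024) | large, separated changes | $\sqrt{Ks_i}+\sqrt{Ks_{i-1}}$ on segment $i$ (implicit) |
| Zhang (2026) | arbitrary | total $\sqrt{KST}$ for every $S$ |
| **This paper** | **arbitrary** | $\sum_iR_i^2\le KT$ **on any disjoint intervals** |

### 1.1 Related Work

**Total Regret Without Knowledge of the Number of Changes.** AdSwitch (Auer et al., 2019) and MASTER (Wei and Luo, 2021) attain $\tilde O(\sqrt{KMT})$. Suk and Kpotufe (2022) attain $\tilde O(\sum_i\sqrt{Ks_i})$, which is the case $p=1$ of our question. The upper bound in Section 5 uses the multi-scale replays of these works.

For arbitrary oblivious rewards, Zhang (2026) obtains expected switching regret $O(\sqrt{KST}\log^4T)$ for every $S$. We borrow two devices from that paper. One is dyadic subroutines whose prior favors deferring to another learner. The other is random learning rates, which catch an advantage with probability proportional to its size. Paying for exploration with negative static regret is an idea of Qian and Wei (2026). These works bound sums over the whole horizon. Our new ingredients are a cascade that audits the subroutines themselves, and an alarm that lets the diminishing clock restart at no cost.

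**Regret on Intervals.** Regret $\tilde O(\sqrt{|I|})$ on every interval, called strong adaptivity, is attainable with full information (Daniely et al., 2015) or with two queries per round (Lu et al., 2024). With one query, Exp3.S can be tuned to a single prescribed interval length (see Luo et al., 2018). We know of no earlier result on powers of the segment regrets.

## 2 Problem Formulation

**Bandit Environment.** Let $2\le K\le T$, with $T$ known. The reward vectors $(X_{k,t})_{k\le K}\in[0,1]^K$ are independent across rounds. Their laws are fixed in advance and have means $\mu_{k,t}$. This includes arbitrary deterministic reward tables. In round $t$, the learner pulls $A_t$ and observes $X_{A_t,t}$.

A *segment* is a maximal interval on which the mean vector is constant. Following Li et al., a *super-segment* is a period between consecutive changes of the best arm.

**Segment-Wise Regret.** For an interval $I$, define
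$$R(I)=\max_k\sum_{t\in I}(\mu_{k,t}-\mu_{A_t,t}).$$
On a segment or super-segment, this is the dynamic regret incurred there. We write $R_i$ for its value on segment $i$, and $x_+=\max\{x,0\}$.

## 3 The Proposed Framework: Cascaded Diminishing Exploration

Fix a failure probability $\varepsilon\in(0,1)$, and let $L=\log(8T^4/\varepsilon)$.

### 3.1 The Diminishing Clock

An *epoch* runs from one alarm to the next. It consists of *stages* of nominal lengths $1,2,4,\dots$, each started afresh.

In a stage of length $n=2^h$, put $D=\sqrt{Kn}$. For $j=0,\dots,h$, *level* $j$ divides the stage into $2^j$ equal *blocks*. Each block $J$ draws an independent uniform $U_J\in(0,1)$ and receives the learning rate
$$\eta_J=\min\Big\{\frac1{DU_J},\ \frac1{\sqrt{K|J|}}\Big\}\ \ge\ \frac1D .$$
Typical rates therefore decay as the inverse square root of the time since the last alarm.

### 3.2 The Cascade and the Alarm

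Level $j$ keeps a probability vector $p_j$ and resets it at the start of each of its blocks.

- Level 0 has the options $1,\dots,K$, starts uniform, and proposes from $q_0=p_0$.
- Level $j\ge1$ also has the option 0, meaning "defer". It starts with mass $1/(KT^2)$ on each arm and the rest on 0. It proposes from $q_j=(p_j+e_0)/2$, where $e_x$ denotes the point mass at $x$.

**Algorithm 1** (one round).

1. Independently draw proposals $x_j\sim q_j$ and coins $c_1,\dots,c_h\sim\mathrm{Bernoulli}(1/L)$. Set $c_0=1$.
2. Set $A^{(0)}=x_0$. For $j\ge1$, set $A^{(j)}=x_j$ if $c_j=1$ and $x_j\ne0$, and set $A^{(j)}=A^{(j-1)}$ otherwise.
3. Pull $A^{(h)}$, and let the loss $y$ be one minus the reward. Let $o=\max\{j:c_j=1\}$.
4. For each level $j$, with current block $J$, set
$$P_j(x)=\mathbb P(o=j)\,q_j(x),\qquad \hat z_j(x)=\frac{y\,\mathbf 1\{o=j,\ x_j=x\}}{P_j(x)+\eta_J},$$
and update $p_j(x)\propto p_j(x)e^{-\eta_J\hat z_j(x)}$.
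5. Let $\Phi=\sum y-\min_k\sum\hat z_0(k)$, with both sums over the stage so far. If $\Phi\le-110DL^2$, raise an alarm.

Step 4 uses implicit exploration (Kocák et al., 2014; Neu, 2015). A round takes $O(K\log T)$ arithmetic operations.

## 4 Regret Analysis

All proofs are in Appendix B.

**Theorem 4.1.** There is an absolute constant $C$ such that, with probability at least $1-\varepsilon$, Algorithm 1 satisfies
$$\sum_{i=1}^m R(I_i)_+^2\le CKtL^7$$
simultaneously for all $t\le T$, all $m$, and all disjoint intervals $I_1,\dots,I_m\subseteq[1,t]$.

The order $KT$ is optimal, by the $\Omega(\sqrt{KT})$ lower bound for one segment (Auer et al., 2002).

To see why squares appear, suppose the coarser levels have regret $g$ on a block. Up to logarithms, that block draws a sufficient learning rate with probability $g/D$, and it then gains $g$. The total gain is about $\sum g^2/D$. An alarm sounds once the gain exceeds about $D$, so $\sum g^2\lesssim D^2=Kn$. An alarm also certifies that the learner has beaten every fixed arm over the epoch. A long interval therefore pays nothing for the completed epochs it contains.

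**Corollary 4.2 (Any $m$ intervals).** On the same event, any $m$ disjoint intervals satisfy
$$\sum_iR(I_i)_+\le\sqrt{CKmTL^7}.$$

Taking all super-segments gives dynamic regret $\tilde O(\sqrt{KST})$, with no condition on gaps or lengths. Taking an arbitrary partition gives the switching bound of Zhang (2026), now with high probability. The corollary also applies when the $m$ intervals are a small part of a much busier horizon. It does not let negative regret on one interval offset positive regret on another.

**Corollary 4.3 (Strong adaptivity outside a small set).** On the same event, for every $\gamma\in(0,1)$ there is a set of at most $\gamma T$ rounds such that every interval $I$ not contained in it satisfies
$$R(I)\le\sqrt{2CK|I|L^7/\gamma}.$$

**Discussion.** Obliviousness is necessary. Against an adaptive adversary, even the switching bound for all $S$ is impossible (Marinov and Zimmert, 2021).

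## 5 Extension to Other Powers

Theorem 4.1 gives $\|(R_i)\|_2=\tilde O(\|(\sqrt{Ks_i})\|_2)$. We now replace 2 by any $p\in[1,\infty]$. In this section, $K\ge2$, $\delta\in(0,1]$ and $\theta\in[0,1/2]$ are fixed while $T$ grows. Let $m_0=\lceil640\,\delta^{-2}\log T\rceil$.

**Assumption 5.1.** Every change moves some mean by at least $\delta$. Every segment has length at least $8Km_0$. Moreover, $s_{i+1}\ge s_i^\theta$ for all $i<M$.

Up to logarithms, $\theta=1/2$ is the setting of Li et al. Call an exponent $a$ *attainable* if some algorithm, which may know $T,K,\delta,\theta$ and $p$, guarantees
$$\|(\mathbb ER_i)_i\|_p\le T^{o(1)}\,\|(s_i^a)_i\|_p$$
uniformly over the environments satisfying Assumption 5.1.

**Theorem 5.2.** The least attainable exponent is $a^*=1/2$ if $p\le2$ or $\theta=1/2$. Otherwise, it is the unique root $a^*\in(1/2,1-\theta)$ of
$$F(a):=a\Big(a-\frac1p\Big)-(1-\theta)\Big(1-a-\frac1p\Big)=0 .$$
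Algorithm 2 in Appendix A attains $a^*$ with high probability and a polylogarithmic factor.

**Corollary 5.3 (The worst segment).** For $p=\infty$, the optimal exponent solves $a^2=(1-\theta)(1-a)$. It equals $(\sqrt5-1)/2$ at $\theta=0$ and exceeds $1/2$ for every $\theta<1/2$. In particular, no algorithm guarantees $\mathbb ER_i=\tilde O(\sqrt{s_i}+\sqrt{s_{i-1}})$ when $\theta<1/2$.

If the longest segment length $\ell$ is known, Exp3.S pays $\tilde O(\sqrt\ell)$ on every segment. Not knowing the time scale thus has a polynomial cost for the worst segment, although it costs at most logarithms in the total.

## 6 Concluding Remarks

A diminishing clock can match a change-point oracle in the sum of squared regrets, with no assumption on the changes. For every higher power, the square-root separation of Li et al. is the exact threshold for matching the oracle. Our logarithmic factors and constants are not optimized, and we have not run simulations. Theorem 5.2 does not determine the optimal dependence on $K$ and $\delta$.

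## A The Extended Algorithm

Here $a=a^*$ and $L=10\log T$. Let $b_0$ be the power of two in $[Km_0,2Km_0)$.

The subroutine is successive elimination (Even-Dar et al., 2006). It pulls its surviving arms in sweeps. After each sweep $m\ge m_0$, it drops the arms whose empirical mean is more than $2\sqrt{L/m}$ below that of the best survivor.

**Algorithm 2.**

1. Each epoch has stages of lengths $n=b_0,2b_0,4b_0,\dots$. In a stage, put $D=n^{1-a}$.
2. Independently activate each dyadic block of the stage of length $b\ge b_0$, with probability $\min\{1,\sqrt b/D\}$. The whole stage is always active, since $a\ge1/2$.
3. Each active block has a fresh copy of the subroutine. Round $t$ is played by the copy of the shortest active block containing it. If this is that copy's $r$-th pull, set $\epsilon_t=6\sqrt{Km_0/r}$.
4. Raise an alarm if no $v\in[0,1]$ satisfies
$$\Big|\sum_{t\in I}(X_{A_t,t}-v)\Big|\le\sum_{t\in I}\epsilon_t+\sqrt{|I|L}$$
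for all intervals $I$ of the stage so far.
5. At the end of an active block of length $b_0$, form the vector of empirical means from its first $m_0$ sweeps. The first such vector in the epoch is the *reference*. Raise an alarm if a later vector differs from it by more than $\delta/4$ in some coordinate.

## B Proof Detail

We use three standard facts.

- **(F1)** If $N$ adapted variables each lie in an interval of length $c$, their sum deviates from the sum of their conditional means by more than $c\sqrt{NL}$, in a given direction, with probability at most $e^{-L}$.
- **(F2)** If $Y$ is a sum of independent variables in $[0,c]$, each of the events $Y>2\mathbb EY+cL$ and $Y<\mathbb EY/2-cL$ has probability at most $e^{-L}$.
- **(F3)** Exponential weights with rate $\eta$, prior $p^{\rm init}$ and nonnegative losses $\hat z_t$ satisfies, for every option $x$,
$$\sum_t\langle p_t-e_x,\hat z_t\rangle\le\frac1\eta\log\frac1{p^{\rm init}(x)}+\frac\eta2\sum_t\langle p_t,\hat z_t^2\rangle .$$

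### B.1 Proof of Section 4

Condition on the entire reward table. Put $y_{k,t}=1-X_{k,t}$ and
$$\tilde R(I)=\max_k\sum_{t\in I}(y_{A_t,t}-y_{k,t}).$$
This quantity is subadditive under concatenation of intervals.

Fix a stage, condition on the history before it, and number its rounds $1,\dots,n$. For the analysis, run it to its nominal end, ignoring alarms and padding the table with zeros if necessary. It has $h+1\le L$ levels.

Let $\mathbb E_t$ condition on all the $U_J$ and on the rounds before $t$. Define
$$m_t^{(j)}=\mathbb E_t\big[y_{A_t^{(j)},t}\big].$$
At level $j$, let $z_t(k)=y_{k,t}$ and, if $j\ge1$, let $z_t(0)=m_t^{(j-1)}$. We omit the level index when it is clear. With $w_0=1$ and $w_j=1/(2L)$ for $j\ge1$, Step 2 gives
$$m_t^{(0)}=\langle p_t,z_t\rangle,\qquad m_t^{(j)}-m_t^{(j-1)}=w_j\langle p_t-e_0,z_t\rangle.\tag{1}$$

Let $\eta_t$ be the rate of the current block at the level under consideration. Put $\kappa_j(I)=K\sum_{t\in I}\eta_t$ and $\kappa=\sum_j\kappa_j$.

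For a block $J$ of level $j\ge1$, the regret of the coarser levels on $J$ is
$$g_J=\max_k\sum_{t\in J}\big(m_t^{(j-1)}-y_{k,t}\big).$$
Let $Q=32L^{3/2}$. Call $J$ *caught* if $\eta_Jg_J\ge Q$, and *medium* if $Q\sqrt{K|J|}\le g_J\le QD$. Let $G_j(I)$ be the sum of $g_J$ over the caught level-$j$ blocks contained in $I$, and put $G=\sum_{j\ge1}G_j$.

Finally, define the error terms
$$\xi_t=w_j\Big(\langle p_t,z_t-\hat z_t\rangle+\frac{\eta_t}2\langle p_t,\hat z_t^2\rangle\Big),\qquad \zeta_t=w_j\big(\hat z_t(0)-z_t(0)\big),$$
the latter only for $j\ge1$.

**Lemma B.1 (Good event).** With probability at least $1-7T^3e^{-L}$, the following hold for every level $j$, every interval $I$ of the stage, and every $u\le n$.

(a) $\sum_I\xi_t\le9\kappa_j(I)+5\sqrt{|I|L}$, and
$$-4\sum_I\eta_t-5\sqrt{|I|L}\le\sum_I\zeta_t\le5\sqrt{|I|L}.$$

(b) On every prefix of a block $J$, $\sum_t(\hat z_t(k)-y_{k,t})\le L/\eta_J$ for every arm $k$.

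(c) $\sum_I(y_{A_t,t}-m_t^{(h)})\le\sqrt{|I|L}$.

(d) $\kappa_j([1,n])\le3DL$.

(e) The medium level-$j$ blocks contained in $[1,u]$ satisfy
$$\sum_J g_J^2\le2QD\,G_j([1,u])+2Q^2D^2L.$$

*Proof.* (a) Since $(1-1/L)^h\ge1/4$, we have $P_j(x)\ge w_jp_j(x)/4$. For $j\ge1$, we also have $P_j(0)\ge w_j/4$.

When $o=j$, the arm pulled is $A^{(j)}$. Moreover, $A^{(j-1)}$ is conditionally independent of $x_j,c_j,\dots,c_h$. Hence
$$\mathbb E_t\hat z_t(x)=\frac{P_j(x)z_t(x)}{P_j(x)+\eta_t},\qquad \mathbb E_t\hat z_t(x)^2\le\frac1{P_j(x)}.$$
It follows that $\mathbb E_t\xi_t\le6(K+1)\eta_t\le9K\eta_t$ and $-4\eta_t\le\mathbb E_t\zeta_t\le0$.

At most one coordinate of $\hat z_t$ is nonzero, and $\eta_t\hat z_t\le1$. Thus $\xi_t\in[-4,1]$ and $\zeta_t\in[-1,4]$. Apply (F1).

(b) This is Neu's argument. For $y\in[0,1]$,
$$\frac{\eta y}{P+\eta}\le\frac{\eta y}{P+\eta y}\le\log\Big(1+\frac{\eta y}P\Big).$$
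So $\mathbb E_te^{\eta_J\hat z_t(k)}\le1+\eta_Jy_{k,t}\le e^{\eta_Jy_{k,t}}$. Apply Markov's inequality to the product over the prefix.

(c) Apply (F1).

(d) The independent terms $K\eta_J|J|$ lie in $[0,D]$. Since $\mathbb E\eta_J\le(1+\log\sqrt n)/D\le L/D$, their sum has mean at most $DL$. Apply (F2).

(e) Generate the proposals from independent seeds. Level $i$ receives a nonzero estimate only when $o=i$. That event depends only on the coins, and on it the arm pulled is $A^{(i)}$. By induction on time, the trajectories of levels $0,\dots,j-1$ do not depend on the level-$j$ variables $U_J$. Neither do the level-$j$ values $g_J$.

Condition on all other randomness. A medium block is caught exactly when $U_J\le g_J/(QD)$. So the sum of $g_J$ over the caught medium blocks has independent terms in $[0,QD]$ and mean $\sum g_J^2/(QD)$. It is at most $G_j([1,u])$. Apply (F2).

There are at most $n$ levels, so we used at most $n(3n^2+Kn+1+n)+n^2\le7T^3$ inequalities. ∎

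The next three lemmas assume this event.

**Lemma B.2 (Cost and gain of one level).** If $j\ge1$ and $I$ starts at the start of a level-$j$ block, then
$$\sum_I\big(m_t^{(j)}-m_t^{(j-1)}\big)\le10\kappa_j(I)+10\sqrt{|I|L}-\frac{G_j(I)}{4L}.$$

*Proof.* Choose an option $x_J$ for each block $J$ meeting $I$. By (1) and (F3), the left side is at most $\sum_I(\xi_t+\zeta_t)+\sum_JB_J(x_J)$, where
$$B_J(x)=\frac{w_j}{\eta_J}\log\frac1{p^{\rm init}(x)}+w_j\sum_{J\cap I}\big(\hat z_t(x)-\hat z_t(0)\big).$$

For a caught block $J\subseteq I$, choose an arm $k$ attaining $g_J$. Using (a), (b), $\log(KT^2)\le L$ and $|J|\le1/(2\eta_J^2)$, we get
$$B_J(k)\le\frac{2w_jL}{\eta_J}-w_jg_J+4\eta_J|J|+5\sqrt{|J|L}\le\frac{8\sqrt L}{\eta_J}-\frac{g_J}{2L}\le-\frac{g_J}{4L}.$$

For every other block, choose 0. Since $\eta_J^2\ge1/(KT)$,
$$B_J(0)\le\frac2{T^2\eta_J}\le K\eta_J\le\kappa_j(J\cap I).$$
Bounding $\sum_I(\xi_t+\zeta_t)$ by (a) finishes the proof. ∎

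**Lemma B.3 (The alarm statistic).** For every $u\le n$,
$$\tilde R([1,u])-DL\ \le\ \Phi_u\ \le\ 42DL^2-\frac{G([1,u])}{4L}.$$
In particular, $\tilde R([1,u])\le43DL^2$.

*Proof.* Level 0 has rate $1/D$, so (b) gives the first inequality. By (1), (F3) and (a),
$$\sum_{t\le u}m_t^{(0)}\le\min_k\sum_{t\le u}\hat z_{0,t}(k)+DL+9\kappa_0([1,u])+5\sqrt{nL}.$$
Adding (c), and Lemma B.2 for $j=1,\dots,h$, gives
$$\Phi_u\le DL+10\kappa([1,n])+(10L+1)\sqrt{nL}-\frac{G([1,u])}{4L}.$$
Now use $\kappa([1,n])\le3DL^2$ and $\sqrt{nL}\le DL$. ∎

**Lemma B.4 (Squares within a stage).** The blocks of all levels that are completely played before the stage actually ends satisfy
$$\sum_J\tilde R(J)_+^2=O(KnL^6).$$

*Proof.* Let $u$ be the last round actually played. No alarm occurred before $u$, and $\Phi$ decreases by at most $D$ per round. Thus $\Phi_u\ge-111DL^2$, and Lemma B.3 gives
$$G:=G([1,u])\le612DL^3.$$

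Divide the blocks of positive level in $[1,u]$ into three groups.

- Blocks with $g_J<Q\sqrt{K|J|}$ contribute at most $Q^2D^2$ per level to $\sum(g_J)_+^2$.
- Medium blocks are controlled by (e).
- Blocks with $g_J>QD$ are all caught, because $\eta_J\ge1/D$. Together they contribute at most $G^2$.

Therefore
$$\sum_J(g_J)_+^2\le LQ^2D^2+2QDG+2Q^2D^2L^2+G^2=O(D^2L^6).$$

A block $J$ of level $j\ge1$ starts at a block boundary of every level $i\ge j$. Applying Lemma B.2 to those levels, together with (c), gives
$$\tilde R(J)\le g_J+10\kappa(J)+11L\sqrt{|J|L}.$$
The blocks of one level are disjoint. Hence $\sum_J\kappa(J)^2\le L\,\kappa([1,n])^2=O(D^2L^5)$ and $\sum_J|J|\le Ln$. The level-0 block, if complete, is covered by Lemma B.3. ∎

**Proof of Theorem 4.1.** There are at most $T$ stages. So the good event holds in all of them with probability at least $1-7T^4e^{-L}$.

Suppose an epoch ends with an alarm, in a stage with parameter $D$. By Lemma B.3, the played part of that stage has $\tilde R\le-109DL^2$. The earlier stages contribute at most
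$$43DL^2\sum_{i\ge1}2^{-i/2}<104DL^2.$$
Thus every epoch that ends with an alarm has $\tilde R\le0$.

Remove from each $I_i$ all such epochs that it contains. What remains is at most two intervals, each inside one epoch. When rounds are numbered from the start of their epoch, the blocks are exactly the dyadic intervals $[r2^b,(r+1)2^b)$ with $r\ge1$. So the remainder is a disjoint union of at most $4L$ completely played blocks. By subadditivity and Cauchy–Schwarz,
$$\tilde R(I_i)_+^2\le4L\sum_{J\text{ used for }I_i}\tilde R(J)_+^2.$$

No block is used twice, and the stages begun by time $t$ have total nominal length at most $2t$. Lemma B.4 therefore gives $\sum_i\tilde R(I_i)_+^2=O(KtL^7)$.

Finally, remove the conditioning on the rewards. By (F1), $R(I)\le\tilde R(I)+2\sqrt{|I|L}$ for all $I$, except with probability $KT^2e^{-L}$. The squares of these corrections sum to at most $4tL$. The total failure probability is at most $8T^4e^{-L}=\varepsilon$. ∎

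**Proof of Corollaries 4.2 and 4.3.** The first follows from Cauchy–Schwarz.

For the second, take the union of all intervals that violate the stated bound. A minimal subfamily with the same union splits into two disjoint families, by taking alternate intervals from left to right. By Theorem 4.1, each family has total length at most $\gamma T/2$. ∎

### B.2 Proof of Section 5

For $p>2$, the function $F$ is strictly increasing on $[1/2,1]$, and
$$F(1/2)=\Big(\frac12-\frac1p\Big)\Big(\theta-\frac12\Big),\qquad F(1-\theta)=(1-\theta)(1-2\theta).$$
So $a^*$ is well defined. Also, $F(a^*)=0$ and $a^*\le1-\theta$ whenever $p>2$, including when $\theta=1/2$.

#### B.2.1 Lower Bound

Exponents below $1/2$ are excluded by the $\Omega(\sqrt T)$ lower bound for one segment. So let $p>2$ and $\theta<1/2$, and suppose that some $a\in[1/2,a^*)$ is attainable. Fix $\beta\in(a,a^*)$.

In the *null environment*, arm 1 always pays $1/2$ and the other arms pay 0. There the algorithm pulls arm 2 at most $T^{a+o(1)}$ times in expectation.

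Set
$$\ell=\lceil T^{\beta/(1-\theta)}\rceil,\quad d=\max\{8Km_0,\lceil(2\ell)^\theta\rceil\},\quad d'=\lceil T^{1-\beta}\rceil,\quad N=\lfloor T/\ell\rfloor-2.$$
Since $1/2<\beta<1-\theta$, for large $T$ we have $d\le d'\le\ell/2$ and $N\ge T/(2\ell)$.

Choose $V\in\{0,\dots,\ell-1\}$ and $i^*\in\{1,\dots,N\}$ uniformly and independently. Modify the null environment so that arm 2 pays 1 during $N$ *pulses*. Pulse $i$ begins in round $i\ell+V+1$. It lasts $d'$ rounds if $i=i^*$, and $d$ rounds otherwise.

The segments outside the pulses have lengths in $[\ell/2,3\ell]$, and those preceding a pulse have length at most $2\ell$. Hence Assumption 5.1 holds.

Any fixed round lies in a pulse with probability at most
$$\frac d\ell+\frac{d'}{N\ell}=T^{-\beta+o(1)}.$$
The run agrees with the null run until arm 2 is pulled during a pulse. By a union bound over the null run's pulls, this happens with probability at most $T^{a-\beta+o(1)}\le1/2$.

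Therefore some fixed $(V,i^*)$ forces expected regret at least $d'/4$ on the long pulse. Attainability then requires
$$d'/4\le T^{o(1)}(2N+1)^{1/p}(3\ell)^\beta.$$
Comparing exponents gives
$$1-\beta\le\frac1p+\frac\beta{1-\theta}\Big(\beta-\frac1p\Big).$$
This says $F(\beta)\ge0$, which contradicts $\beta<a^*$. ∎

#### B.2.2 Upper Bound

We use the notation of Appendix A and take $T$ large. The symbol $\lesssim$ hides constants depending on the fixed parameters, and powers of $\log T$.

**Step 1: Good event.** We require the following in every stage.

1. For every copy, arm and $m$, the noise $X-\mu$ over that copy's first $m$ pulls of the arm sums to at most $\sqrt{mL}$ in absolute value. The observed noise over any interval $I$ sums to at most $\sqrt{|I|L}$ in absolute value.
2. Every interval $I$ contains at most $2|I|/(\sqrt bD)+L$ active blocks of length $b$.
3. In each of the following time-ordered lists of length-$b$ blocks, any initial run of inactive blocks has at most $LD/\sqrt b$ members.
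   - For each $b$ and each threshold, the blocks lying inside one segment whose best mean exceeds that threshold. There are at most $T+1$ distinct lists for each $b$.
   - For $b=b_0$, in stages after the first of the epoch, the blocks lying inside a *far* segment. A segment is far if its mean vector differs from the reference by at least $\delta/2$ in some coordinate.

Items 1 and 2 follow from (F1) and (F2). For item 3, the lists are fixed before the stage's activation coins are drawn, and $(1-q)^{L/q}\le e^{-L}$ for activation probability $q$. There are $O(T^4)$ events, each failing with probability at most $e^{-L}$. So all hold with probability $1-O(T^{-6})$, and we assume this from now on.

**Step 2: No false alarms.** Consider a copy whose pulls so far lie in one segment. By item 1, it retains a best arm, and every arm surviving sweep $m\ge m_0$ has gap at most $4\sqrt{L/m}$. Its $r$-th pull belongs to a sweep of index at least $r/K$. Hence its pull in round $t$ has gap at most $\epsilon_t$.

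Suppose an epoch has so far contained no change. Then the best mean is a valid $v$ in line 4. Every vector in line 5 is within $\sqrt{L/m_0}\le\delta/8$ of the true means. So no alarm occurs. Consequently, each segment meets at most two epochs.

**Step 3: Regret within a stage.** A copy with block length $b$ contributes $\lesssim\sqrt{\min\{b,|I|\}}$ to $\sum_I\epsilon_t$. At most two blocks of each length meet $I$ without being contained in it. By item 2, there is a $\Lambda\lesssim1$ such that, for every interval $I$ of the stage,
$$2\sum_I\epsilon_t+2\sqrt{|I|L}\le\Lambda\Big(\sqrt{|I|}+\frac{|I|}D\Big).\tag{2}$$

Let $W$ be the played part of the stage without its last round. Fix a $v$ that passes line 4 on $W$. Let $P$ be the intersection of a segment with $W$, with length $s\ge1$ and best mean $v+e$. By line 4, item 1 and (2),
$$R(P)\le se+\Lambda(\sqrt s+s/D).\tag{3}$$

If $P$ contains an active block of length $b$, every copy playing in that block lies inside $P$. Then Step 2, line 4, item 1 and (2) give
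$$e\le\Lambda(b^{-1/2}+D^{-1}).\tag{4}$$

Call $P$ *exceptional* if $s\ge4b_0$ and $e>\max\{2\Lambda/D,\ 8\Lambda/\sqrt s\}$. For every other piece, (3) gives $R(P)\lesssim\sqrt s+s/D\le2s^a$, because $s\le n$ and $a\ge1/2$.

Assign to each exceptional piece the smallest block length $b$ with $e>2\Lambda/\sqrt b$. The largest power of two not exceeding $s/4$ qualifies. So $b\le s/4$, and $P$ contains at least $s/(2b)$ blocks of length $b$. Minimality, or $b=b_0\lesssim1$, gives $e\lesssim b^{-1/2}$.

Consider the list in item 3 with length $b$ and threshold $v+\Lambda(b^{-1/2}+D^{-1})$. It includes all length-$b$ blocks inside the pieces assigned to $b$. By (4), none of its members inside $W$ is active, so there are at most $LD/\sqrt b$ of them. Hence the pieces assigned to $b$ satisfy
$$\sum_P se\lesssim b^{-1/2}\cdot b\cdot\frac D{\sqrt b}=D.$$

Now consider an epoch of length $\tau$, which the change points cut into pieces $P_1,\dots,P_m$ of lengths $\sigma_1,\dots,\sigma_m$. It has $O(\log T)$ stages, each with $n\lesssim\tau$. Sum over the stages and over $b$, and charge 1 for each omitted last round. We obtain numbers $E_i\ge0$ with
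$$R(P_i)\lesssim\sigma_i^a+E_i,\qquad\sum_iE_i\lesssim\tau^{1-a}.\tag{5}$$

**Step 4: Absorbing the excess.** We claim that
$$\tau^{1-a}\lesssim\|(\sigma_i^a)\|_p.\tag{6}$$
If $p\le2$, then $a=1/2$ and $\sqrt\tau=\|(\sqrt{\sigma_i})\|_2\le\|(\sqrt{\sigma_i})\|_p$.

Let $p>2$. After the first stage, an active length-$b_0$ block inside a far segment triggers line 5, since $\delta/2-\delta/8>\delta/4$. By item 3, the epoch contains $\lesssim\tau^{1-a}$ blocks of length $b_0$ inside far segments. Every segment has length at least $4b_0$. So the far segments wholly inside the epoch have total length $\lesssim\tau^{1-a}$.

Of two consecutive segments, at least one is far. For $2\le i\le m-2$, both $P_i$ and $P_{i+1}$ are whole segments, so $\sigma_i^\theta\le\min\{\sigma_i,\sigma_{i+1}\}$. Each of the at most three remaining terms satisfies $\sigma_i^\theta\le\tau^\theta\le\tau^{1-a}$. Thus
$$Z:=\sum_i\sigma_i^\theta\lesssim\tau^{1-a}.$$

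Put $\lambda=(\tau/2Z)^{1/(1-\theta)}\gtrsim\tau^{a/(1-\theta)}$. The pieces shorter than $\lambda$ have total length at most $\lambda^{1-\theta}Z=\tau/2$. The others therefore have total length at least $\tau/2$. Since $ap\ge1$,
$$\|(\sigma_i^a)\|_p\ge(\tau/2)^{1/p}\lambda^{a-1/p}\gtrsim\tau^{1/p+a(a-1/p)/(1-\theta)}=\tau^{1-a}.$$
The last equality is $F(a)=0$. The same display holds for $p=\infty$. This proves (6).

**Step 5: Conclusion.** By (5) and (6), every epoch satisfies $\|(R(P_i))\|_p\lesssim\|(\sigma_i^a)\|_p$. Each segment consists of at most two such pieces, so
$$\|(R_i)\|_p\lesssim\|(s_i^a)\|_p$$
on the good event. Off this event, the left side is at most $T$. Since $\|(\mathbb ER_i)\|_p\le\mathbb E\|(R_i)\|_p$, the exponent $a^*$ is attainable. This proves Theorem 5.2, and Corollary 5.3 is its case $p=\infty$. ∎
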